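# Minimax State-Price Density Estimation using Bid and Ask Quotes with One-Sided Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much faster the conditional state-price density (SPD) can be estimated when option quotes are used as bounds on the efficient price instead of being averaged. The pricing function is deterministic and smooth in time and moneyness, the quote errors are one-sided with positive density at zero, and the futures price is a latent diffusion quoted in the same way. With four derivatives and of the order of $n$ quotes in each market, the minimax pointwise rate is $n^{-4/15}$. This lies strictly between the rate $n^{-1/5}$ for mid quotes and the rate $n^{-1/3}$ for one-sided quotes with a known futures price. For smoothness $2<s\le5$ we find the rate, without logarithmic factors, for any larger number of futures quotes and any number of exact but asynchronous futures prices. The lower bound holds for all estimators in a Brownian market with Poisson arrivals and exponential errors. It is attained in real time by a local polynomial with exponential loss, which allows endogenous sampling times and an unknown error distribution.

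Keywords: Option Pricing, Boundary Regression, High Frequency Data, Minimax Lower Bounds

JEL Codes: C14, C58, G13

## 1 Introduction

The curvature of call prices in the strike reveals the state-price density (SPD) of the underlying asset (Breeden and Litzenberger, 1978), which can therefore be estimated by nonparametric regression (Aït-Sahalia and Lo, 1998). Dalderop (2016) uses high frequency quotes to estimate it at a given time; see also Dalderop (2020). He averages bids and asks, divides by a synchronized futures price, and fits a local cubic in time and moneyness. With $n$ quotes his bandwidth is of order $n^{-1/10}$, which corresponds to an error of order $n^{-1/5}$. For regular errors and four derivatives this rate is optimal (Stone, 1980).

Averaging discards information if asks lie above the efficient price and bids below it, as in the order book model of Bibinger et al. (2016). A smooth boundary can be estimated faster than a conditional mean (Hall and Van Keilegom, 2009; Meister and Reiß, 2013; Jirak et al., 2014; Selk et al., 2022), and this theory suggests the rate $n^{-1/3}$ for the SPD. However, it requires an observed covariate. Moneyness depends on the efficient futures price, which is itself only quoted. Dalderop (2016, footnote 3) expects the synchronization error to be small, and his Table 1 reports about 42 million futures quotes against 52 million option quotes.

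This paper shows that, once the quotes are fully used, the uncertainty about the futures price sets the rate. If that price is known to within $\delta$, then $n$ one-sided option quotes are worth $n/\delta$ mid quotes, until the boundary regression rate is reached. For four derivatives, in the benchmark market of Section 3, the minimax rates are as follows.

| Option data | Futures data | Rate for the SPD |
|---|---|---|
| $n$ mid quotes | entire path | $n^{-1/5}$ |
| $n$ bids and asks | $n$ bids and asks | $n^{-4/15}$ |
| $n$ bids and asks | the same, plus $n$ exact asynchronous prices | $n^{-3/10}$ |
| $n$ bids and asks | entire path | $n^{-1/3}$ |

The outer rows are the classical regular and boundary rates. The inner rows are instances of Theorem 2, which to our knowledge is new. The distribution of the futures quotes does not depend on the SPD, yet their number enters the exponent. Without exact prices, of the order of $n^2$ of them are needed to reach the last row.

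Two papers are closest to ours. Bibinger et al. (2016) identify $n^{-1/3}$ as the scale at which one-sided quotes locate a semimartingale, and show that it is the optimal rate for its volatility. Their lower bound separates the quotes near the boundary from a regular remainder, and we refine this device to a continuum of scales. Reiß and Selk (2017) estimate integrals of a Hölder boundary by counting points in a thin layer, with variance of order $n^{-4/3}$ at Hölder index $1/2$. In both papers the target is a functional of the rough boundary. Here the rough component is a nuisance with one degree of freedom per instant, while the target is the curvature of a smooth curve across strikes. The main step is to show that a single Brownian path can nevertheless conceal a strike-specific change in prices, from bids and asks together.

Related statistical work treats frontiers observed with small noise (Hall and Simar, 2002) and regression quantiles of vanishing order (Chernozhukov, 2005). Our criterion is a version of the linear-exponential loss (Zellner, 1986). Minimax theory for noisy option prices, such as Belomestny and Reiß (2006) and Lim and Zhang (2026), has focused on a fixed pricing measure.

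Section 2 introduces the estimator and derives its rate and limiting distribution. Section 3 proves that the rate cannot be improved, and Section 4 concludes. Proofs are in the Appendix.

## 2 Time-varying boundary regression with a latent futures price

### 2.1 Model

We observe the market during $[0,1]$. All options share one later maturity, and the interest rate is zero. Let $F_t=e^{X_t}$ be the efficient futures price. As in equation (28) of Dalderop (2016), the efficient price of the call with strike $K$ is $\Pi_m(t,K,F_t)$, where

$$\Pi_m(t,K,F)=F\,m(t,K/F),\qquad m(t,x)=\int_0^\infty (y-x)^+f_t(y)\,dy.\tag{1}$$

The SPD $f_t$ of the gross return is a probability density with mean one. Hence $\Pi_m$ is nondecreasing and 1-Lipschitz in $F$.

Fix a closed square $U\subset(0,1)\times(0,\infty)$ centred at $(t_0,x_0)$. Let $s>2$, and let $p$ be the largest integer strictly below $s$. The class $\mathcal M(s,L)$ consists of the measurable functions $m$ in (1) with Hölder norm at most $L$ on $U$. That is, the partial derivatives up to order $p$ are bounded by $L$, and those of order $p$ are $(s-p)$-Hölder with constant $L$. The target is

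$$\vartheta(m)=\partial_x^2m(t_0,x_0)=f_{t_0}(x_0).$$

The estimator uses option ask quotes $(t_i,K_i,Y_i)$, where

$$Y_i=\Pi_m(t_i,K_i,F_{t_i})+\epsilon_i,\qquad \epsilon_i\ge0,$$

and futures bids $b_k\le F_{\tau_k}$ observed at times $\tau_k$. An exact futures price counts as a bid. The path of $F$ is not observed.

### 2.2 Estimator

Choose a bandwidth $h$ and a price resolution $\delta$. We approximate the futures price by the best past bid, discounted for its age:

$$\hat F_t=\max\Big\{\delta,\ \max_{\tau_k<t}b_k\,e^{-(t-\tau_k)^2/\delta^3}\Big\}.\tag{2}$$

Put $M_i=K_i/\hat F_{t_i}$, $\tilde Y_i=Y_i/\hat F_{t_i}$ and $W_h=[t_0-h,t_0]\times[x_0-h,x_0+h]$. Let $\hat P$ minimize the convex criterion

$$\sum_{i:\,(t_i,M_i)\in W_h}\exp\Big(\frac{P(t_i,M_i)-\tilde Y_i}{\delta}\Big)-n\iint_{W_h}P(t,x)\,dt\,dx\tag{3}$$

over polynomials of total degree at most $p$. The estimator is $\hat\vartheta=\partial_x^2\hat P(t_0,x_0)$, set to zero if there is no unique minimizer. It uses no data after $t_0$.

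The exponential softens the constraint that the fit lie below every ask. About $n\delta h^2$ quotes lie within $\delta$ of the boundary, and these carry the weight. The unknown error density and the error in $\hat F$ shift the fit by $\delta$ times a function that is smooth in moneyness, however rough it is in time. They therefore have little effect on the curvature.

### 2.3 Random sampling times

All processes are adapted to a filtration $(\mathcal F_t)$ and may depend on $n$. The constants in the following conditions do not.

**(C1)** The marked point process $(t_i,K_i,\epsilon_i)$ has predictable intensity $n\nu_t(K,\epsilon)$, twice continuously differentiable in $K$. For every compact $\mathcal K\subset(0,\infty)$ there are constants $c,C>0$ and a process $\Lambda$ with $\sup_tE\Lambda_t^2\le C$ such that, for $K\in\mathcal K$,

$$\nu_t(K,\epsilon)\ge c\quad(0\le\epsilon\le c),\qquad |\partial_K^j\nu_t(K,\epsilon)|\le\Lambda_t\quad(\epsilon\ge0,\ j=0,1,2).$$

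**(C2)** $X$ is a continuous Itô process with bounded initial value, drift and volatility.

**(C3)** Futures bids with $b_k\ge F_{\tau_k}-\delta$ arrive with intensity at least $c\delta^{-2}$, for some $c>0$.

**(C4)** $\delta\le h\to0$, $h^s=O(\delta)$, and $n\delta h^2$ is bounded away from zero.

No stationarity or mixing is required, and $\nu$ need not be continuous in time.

**Example.** Let option asks arrive with intensity $\lambda_n(t)$, where $\lambda_n/n$ is bounded away from zero and has bounded second moments. This includes a speeded-up stationary Hawkes process with exponential kernel. Then (C1) holds if the conditional density of $(K_i,\epsilon_i)$ satisfies the displayed bounds with constant $\Lambda$. That density may depend on past quotes and on the futures price.

If futures bids arrive at rate $n_q$ with an error density bounded away from zero near the origin, then (C3) holds for $\delta\ge n_q^{-1/3}$. If exact prices arrive at rate $n_e$, it holds for $\delta\ge n_e^{-1/2}$. □

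### 2.4 Convergence rate and asymptotic normality

**Theorem 1.** Let $s>2$ and let (C1)–(C4) hold. Then, uniformly over $m\in\mathcal M(s,L)$,

$$\hat\vartheta-\vartheta(m)=O_P\Big(h^{s-2}+\sqrt{\frac{\delta}{nh^6}}+\delta\Big).\tag{4}$$

*Proof.* See the Appendix. □

The first two terms are those of local least squares with sample size $n/\delta$.

For inference, let $z_i$ be the vector of monomials of degree at most $p$ in $(u_i,v_i)=((t_i-t_0)/h,(M_i-x_0)/h)$, and let $\iota$ select the monomial $v^2$. Write $\hat\xi_i$ for the $i$th summand of (3) at $\hat P$. Summing over the window, define

$$\hat J=\sum\hat\xi_iz_iz_i^\top,\qquad \hat V=\sum\hat\xi_i^2z_iz_i^\top,\qquad \widehat{\mathrm{se}}^2=4\delta^2h^{-4}\,\iota^\top\hat J^{-1}\hat V\hat J^{-1}\iota.$$

**Corollary 1.** In the setting of Theorem 1, suppose that $(t_i,K_i,\epsilon_i)$ is a Poisson process with intensity $n\nu$ conditionally on $F$, the futures bids and $\nu$. If $n\delta h^2\to\infty$ and $h^{s-2}+\delta=o(\sqrt{\delta/(nh^6)})$, then

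$$(\hat\vartheta-\vartheta(m))/\widehat{\mathrm{se}}\xrightarrow{d}\mathrm N(0,1).$$

*Proof.* See the Appendix. □

## 3 Bounding the information in bid and ask quotes

The estimator ignores option bids and futures asks, and it does not use the options to learn the futures price. This section shows that, for $s\le5$, none of this can improve the rate in a benchmark market whose futures are quoted at least a fixed fraction as often as its options.

### 3.1 Benchmark market

Let $X_t=\sigma\mathsf W_t-\sigma^2t/2$, where $\mathsf W$ is a Brownian motion and $\sigma>0$ is known. Three Poisson processes on $[0,1]$ generate

- option quotes at rate $n$, with standard exponential strikes;
- futures quotes at rate $n_q$;
- exact futures prices at rate $n_e\ge0$.

A quote consists of a bid and an ask, equal to the efficient price minus and plus two standard exponential errors. The Brownian motion, arrival processes, strikes and errors are all independent. Write $\mathbb P_m$ for the law of all the data. Conditions (C1) and (C2) hold in this market.

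Let $m_0$ be the Black–Scholes pricing function with volatility $\sigma$ and maturity date 2. We assume that $L$ strictly exceeds its Hölder norm on $U$.

### 3.2 Information bound

With a known futures price, shifting an option price by $d$ reveals the shift with probability of order $|d|$. The next result shows that a latent futures price replaces this linear cost by a quadratic one, up to a remainder. We write TV for total variation distance.

**Proposition 1.** In the benchmark market, suppose that $(n+n_q)\delta^3+n_e\delta^2\le C_0$. Let $m_1=m_0+\psi\in\mathcal M(s,L)$, where $\psi$ is continuously differentiable and supported in $U$. If $\delta$ and $\|\psi\|_\infty$ are sufficiently small, then

$$\mathrm{TV}(\mathbb P_{m_0},\mathbb P_{m_1})^2\le C\Big(\frac n\delta\iint\psi^2+n\delta\iint|\partial_x\psi|\Big).\tag{5}$$

The constant and the smallness thresholds depend only on $\sigma$, $U$ and $C_0$.

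*Proof.* See the Appendix. □

The proof moves the futures path by a short tent around each option quote that is much more precise than its neighbours. The tent absorbs the change in that option's price, and the other quotes under it are too imprecise to detect the move.

### 3.3 Minimax rates

With the convention $0^{-1/2}=\infty$, define

$$\delta_n=\max\Big\{n^{-s/(s+2)},\ \min\big(n_q^{-1/3},n_e^{-1/2}\big)\Big\},\qquad h_n=\Big(\frac{\delta_n}{n}\Big)^{1/(2s+2)},\qquad \rho_n=h_n^{s-2}.$$

**Theorem 2.** Consider the benchmark market with $s>2$, $n_q\ge c_0n$ for some $c_0>0$, and any $n_e\ge0$.

(i) There is $c>0$ such that

$$\liminf_{n\to\infty}\ \inf_{\tilde\vartheta}\ \sup_{m\in\mathcal M(s,L)}\mathbb P_m\big(|\tilde\vartheta-\vartheta(m)|\ge c\rho_n\big)\ge\tfrac14,$$

where the infimum is over all estimators based on all the data.

(ii) If $s\le5$, the estimator with $\delta=\delta_n$ and $h=h_n$ satisfies $\hat\vartheta-\vartheta(m)=O_P(\rho_n)$ uniformly over $\mathcal M(s,L)$.

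(iii) If the entire path of $F$ is also observed, (i) holds with $n^{-(s-2)/(s+2)}$ in place of $\rho_n$. If, in addition, each option quote is replaced by its midpoint, it holds with $n^{-(s-2)/(2s+2)}$.

*Proof.* See the Appendix. □

Part (iii) records the classical bounds for comparison. When $n_q\asymp n$ and $n_e=0$,

$$\rho_n\asymp\big(n^{4/3}\big)^{-(s-2)/(2s+2)}.$$

For $2<s\le5$, the mid quote exponent can thus be multiplied by $4/3$ and by no more.

**Example.** The local cubic setting corresponds to $s=4$, for which

$$\rho_n=\max\Big\{n^{-1/3},\ n^{-1/5}\min\big(n_q^{-1/15},n_e^{-1/10}\big)\Big\}.$$

The rate for a known futures price is attainable if and only if $\max(n_q/n^2,\ n_e/n^{4/3})$ is bounded away from zero. □

**Remark.** Like the model of Dalderop (2016), the class $\mathcal M(s,L)$ excludes only static arbitrage. For $s\ge4$ the lower bound does not depend on allowing dynamic arbitrage. Under the alternative $m_0+\psi$ used in the proof, call prices have drift $F_t\chi(t,K/F_t)$, where $\chi=\partial_t\psi+\frac12\sigma^2x^2\partial_x^2\psi$. This function is supported in $U$, and $\partial_x^2\chi$ is bounded uniformly in $n$.

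At an independent exponential time of large fixed rate $\lambda$, let the pricing function jump to $m_0+\psi-\chi/\lambda$, which is again of the form (1). Freeze all prices at that time or at time 1, whichever comes first, and draw the terminal price from the prevailing SPD. All prices are then martingales. Lowering the jump rate to $\varepsilon$ gives an equivalent measure, under which the data and the target coincide with those of the alternative with probability at least $e^{-\varepsilon}$. □

## 4 Conclusion

When quotes bracket the efficient price and their errors have positive density at zero, averaging them loses a power of the sample size in estimating the SPD. How much of that loss can be recovered depends on how precisely the futures market reveals its own price. For $2<s\le5$, replacing least squares by the criterion (3) achieves the best possible rate in the benchmark market.

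The results assume continuously distributed strikes and errors, so they do not cover tick rounding or a positive minimum half-spread. The tuning uses the value of $s$. For $s>5$ the last term in (4) can dominate, and we do not claim that the two bounds match. Optimal rates for a pricing function that is itself rough in time, as under stochastic volatility, are left open.

## Appendix

Constants $c,C>0$ may change from line to line and do not depend on $n$ or $m$. Throughout, $n$ is large. Write $D_t=\log(\hat F_t/F_t)$, which is predictable, and $E_t=\{\sup_{u\le t}|X_u|\le B\}$ for a fixed $B$.

**Lemma 1.** Let (C2) and (C3) hold with $\delta\to0$. Then $\sup_{t_0/2\le t\le t_0}|D_t|\to0$ in probability, and for every $\kappa>0$,

$$\sup_{t_0/2\le t\le t_0}E\Big[\big(e^{\kappa D_t^+/\delta}+|D_t/\delta|^8\big)1_{E_t}\Big]\le C_\kappa.$$

*Proof.* Let $\omega_k=\delta^{-1}\sup\{|X_u-X_t|:(t-k\delta^2)^+\le u\le t\}$. By (C2) and the martingale maximal inequalities, $Ee^{\kappa\omega_k}\le Ce^{C_\kappa k}$ and $E\omega_k^{16}\le Ck^{16}$. Bids do not exceed the efficient price, so on $E_t$,

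$$D_t^+/\delta\le\sup_{k\ge1}\{\omega_k-(k-1)^2\}.$$

The exponential moment is therefore at most $C\sum_ke^{C_\kappa k-\kappa(k-1)^2}<\infty$.

Call the bids in (C3) good. If $[t-k\delta^2,t)$ contains a good bid, then $D_t^-/\delta\le\omega_k+k^2+C$ on $E_t$. For $k\delta^2\le t$, it contains none with probability at most $e^{-ck}$. The floor in (2) gives $D_t^-\le B+|\log\delta|$ on $E_t$. Splitting on the smallest such $k$ and using Cauchy–Schwarz,

$$E\big[(D_t^-/\delta)^81_{E_t}\big]\le C\sum_kk^{16}e^{-c(k-1)/2}+\Big(\frac{B+|\log\delta|}{\delta}\Big)^8e^{-c\lfloor t/\delta^2\rfloor}\le C.$$

For the uniform statement, bids of age at most $\delta$ contribute to $D_t^+$ at most the modulus of continuity of $X$ at $\delta$. Older bids contribute at most $(2\sup|X|-1/\delta)^+$, and the floor at most $(\log\delta+\sup|X|)^+$. Conversely, a union bound over a grid shows that, with probability tending to one, every interval of length $\delta^{7/4}$ contains a good bid. The logarithmic discount on such a bid is at most $\delta^{1/2}$, so $\sup D_t^-\to0$ in probability as well. □

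Let $R=[-1,0]\times[-1,1]$, and let $\mathcal P$ be the polynomials on $R$ of degree at most $p$, with the supremum norm. For a measure $\mu$ on $R$, put $\Phi_\mu(Q)=\int e^Qd\mu-\iint_RQ$.

**Lemma 2.** There is a partition of $R$ into finitely many square cells, depending only on $p$, with the following property. Suppose that $\mu(R)\le\ell$ and that every cell has mass at least $1/\ell$. Then $\int q^2d\mu\ge\|q\|^2/(4\ell)$ for $q\in\mathcal P$. On every linear subspace of $\mathcal P$, the function $\Phi_\mu$ has a unique minimizer, with norm bounded in terms of $\ell$ and $p$.

*Proof.* By equivalence of norms, choose $\beta\in(0,1)$ with $\iint|Q|\ge5\beta\|Q\|$ on $\mathcal P$. Choose cells on which every $Q$ oscillates by at most $\beta\|Q\|/2$. Then $|q|\ge\|q\|/2$ on some cell, which gives the first claim and strict convexity.

If $\max Q\le\beta\|Q\|$, then $\Phi_\mu(Q)\ge\iint|Q|-2\iint Q^+\ge\beta\|Q\|$. Otherwise $Q\ge\beta\|Q\|/2$ on some cell, and $\Phi_\mu(Q)\ge\ell^{-1}e^{\beta\|Q\|/2}-2\|Q\|$. Since $\Phi_\mu(0)\le\ell$, the result follows. □

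**Proof of Theorem 1.** Fix $\eta>0$ so small that $(t,xe^D)\in U$ for $(t,x)\in W_h$ and $|D|\le\eta$. Let $G_t=E_t\cap\{|D_t|\le\eta\}$ and $G=\bigcap_{t_0-h\le t\le t_0}G_t$. By Lemma 1, $\liminf\mathbb P(G)$ is arbitrarily close to one for large $B$. It suffices to prove (4) on $G$, and all statements in probability below are understood on this event.

Let $T$ be the Taylor polynomial of $m$ of degree $p$ at $(t_0,x_0)$, so that $|T-m|\le Ch^s$ on $W_h$. Use the coordinates $t=t_0+hu$, $x=x_0+hv$, and put

$$N=n\delta h^2,\qquad\zeta=h^2+h^s/\delta,\qquad\xi_i=1_{G_{t_i}}\exp\{(T(t_i,M_i)-\tilde Y_i)/\delta\}.$$

Let $\mu$ place mass $\xi_i/N$ at each $(u_i,v_i)\in R$. On $G$, the substitution $P=T+\delta Q$ turns (3) into $N\Phi_\mu(Q)$ plus a constant. If $\hat Q$ minimizes $\Phi_\mu$, then

$$\hat\vartheta-\vartheta(m)=\delta h^{-2}\partial_v^2\hat Q(0,0).\tag{6}$$

We first compute the compensator of $\mu$. We have $\tilde Y_i=m(t_i,M_i)+r_{t_i}(M_i)+\epsilon_i/\hat F_{t_i}$, where

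$$r_t(x)=\Pi_m(t,x,e^{-D_t})-\Pi_m(t,x,1)=e^{-D_t}m(t,xe^{D_t})-m(t,x).$$

By (C1) and a change of variables, the compensator has density

$$a(u,v)=1_{G_t}e^{(T-m)(t,x)/\delta}\phi_t(x),\qquad \phi_t(x)=e^{-r_t(x)/\delta}\,\hat F_t^2\int_0^\infty e^{-y}\nu_t(\hat F_tx,\delta\hat F_ty)\,dy.$$

On $G_t$, the monotonicity and Lipschitz property of $\Pi_m$ give $-D_t^+\le r_t\le C|D_t|$. Smoothness and $\delta\le h$ give

$$|r_t'|\le C|D_t|,\qquad |r_t''|\le C|D_t|^{\min(1,s-2)}\le C(1+|D_t|/\delta)(\delta+h^{s-2}).$$

Set $\Gamma_t=1_{G_t}\Lambda_t(1+|D_t|/\delta)^2e^{4D_t^+/\delta}$. Lemma 1 and Hölder's inequality yield $E\Gamma_t\le C$. On $G_t$ we have $|\phi_t|+|\phi_t'|\le C\Gamma_t$ and $h^2|\phi_t''|\le C\Gamma_t\zeta$. With $a_0(u)=1_{G_t}\phi_t(x_0)$ and $a_1(u)=1_{G_t}\phi_t'(x_0)$, it follows that

$$|a(u,v)-a_0(u)-hv\,a_1(u)|\le C\Gamma_t\zeta.\tag{7}$$

Let $a^{(j)}$ be the compensator density when $\xi_i$ is replaced by $\xi_i^j$, so that $a^{(1)}=a$. The same calculation gives, for $1\le j\le4$,

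$$c\,1_{G_t}e^{-C|D_t|/\delta}\le a^{(j)}(u,v)\le C\Gamma_t,\tag{8}$$

and $a_0$ obeys the same bounds. The rest of the proof has three parts.

*(i) The conditions of Lemma 2 hold with $\ell=O_P(1)$ for $\mu$ and for $\mu_0=a_0\,du\,dv$.* Both total masses have bounded expectation by (8). The time average of $1_{G_t}|D_t|/\delta$ is $O_P(1)$. So Jensen's inequality and (8) bound the cell masses of $\mu_0$ away from zero in probability.

For $\mu$, fix a cell and $y>1$. Count the quotes in the cell for which $G_{t_i}$ holds, $|D_{t_i}|\le y\delta$ and $\epsilon_i\le y\delta$. Each has $\xi_i\ge e^{-Cy}$. By Markov's inequality, outside a subset of $G$ of probability $C/y$, we have $|D_t|\le y\delta$ during at least half of the cell's time span. The compensator of the count is then at least $cyN$ by (C1).

For a counting process $\mathsf N$ with continuous compensator $\mathsf A$, the process $\exp\{-\mathsf N+(1-e^{-1})\mathsf A\}$ is a supermartingale. Hence $\mathbb P(\mathsf N\le\alpha/2,\ \mathsf A\ge\alpha)\le e^{-\alpha/8}$. The cell therefore has mass at least $cye^{-Cy}/2$, outside a subset of $G$ of probability $C/y+e^{-cyN/8}$. Since $N$ is bounded away from zero, this probability is small for large $y$.

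*(ii) There is $Q^*\in\mathcal P$ with $\|Q^*\|=O_P(1)$, $\partial_v^2Q^*(0,0)=0$ and*

$$\sup_{\|q\|\le1}\Big|\iint q\,(e^{Q^*}a-1)\Big|=O_P(\zeta).\tag{9}$$

Let $Q_0$ minimize $\Phi_{\mu_0}$ over the elements of $\mathcal P$ that depend on $u$ alone. Then $\|Q_0\|=O_P(1)$, and $\int u^k(e^{Q_0}a_0-1)\,du=0$ for $k\le p$. Consequently $\iint q(e^{Q_0}a_0-1)=0$ for every $q\in\mathcal P$. Define $Q_1\in\mathcal P$ by

$$\iint q\,e^{Q_0}(Q_1a_0+va_1)=0\quad\text{for all }q\in\mathcal P.$$

By Lemma 2 this linear system has a unique solution, and $\|Q_1\|=O_P(1)$. The polynomial $-Q_1(u,-v)$ solves the same system, so $Q_1$ is odd in $v$. Thus $Q^*=Q_0+hQ_1$ has $\partial_v^2Q^*(0,0)=0$. Expanding $e^{hQ_1}$ and using (7), the terms of order $1$ and $h$ in (9) vanish, and the remainder is $O_P(\zeta)$.

*(iii) For every fixed $C_1$,*

$$\sup_{\|q\|\le1,\ \|Q\|\le C_1}\Big|\int qe^Q(d\mu-a\,du\,dv)\Big|=O_P(N^{-1/2}).\tag{10}$$

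The variable $Z_{kl}=\int u^kv^l(d\mu-a\,du\,dv)$ is a compensated integral of a predictable function. Hence $EZ_{kl}^2\le N^{-1}E\iint a^{(2)}\le C/N$ for all $k,l\ge0$. By Cauchy's estimates, the coefficient of $u^kv^l$ in the entire function $qe^Q$ is at most $C2^{-k-l}$ in absolute value. The supremum is thus at most $C\sum_{k,l}2^{-k-l}|Z_{kl}|$, which proves (10).

By (9) and (10), the gradient of $\Phi_\mu$ at $Q^*$ is $O_P(N^{-1/2}+\zeta)$. By (i) and Lemma 2, $\|\hat Q\|=O_P(1)$, and the smallest eigenvalue of the Hessian along the segment from $Q^*$ to $\hat Q$ is bounded away from zero in probability. Therefore $\|\hat Q-Q^*\|=O_P(N^{-1/2}+\zeta)$, and (6) gives (4). □

**Proof of Corollary 1.** The additional bandwidth conditions say that $N\to\infty$ and $\sqrt N\zeta\to0$. Let $\mathcal G$ be the conditioning σ-field and $z$ the vector of monomials. Put

$$J=\iint zz^\top e^{Q^*}a,\qquad V=\iint zz^\top e^{2Q^*}a^{(2)}.$$

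These matrices, $Q^*$ and $G$ are $\mathcal G$-measurable. By (8), Jensen's inequality and Lemma 2, the eigenvalues of $J$ and $V$ are bounded away from zero and infinity in probability on $G$. The proof of (10) also applies to the weights $\xi_i^2$. Since $\|\hat Q-Q^*\|=o_P(1)$, we obtain $\hat J/N=J+o_P(1)$ and $\hat V/N=V+o_P(1)$.

Identify polynomials with their coefficient vectors. Expanding the first-order condition and using (9),

$$\sqrt N(\hat Q-Q^*)=-J^{-1}\sqrt N\int ze^{Q^*}(d\mu-a\,du\,dv)+o_P(1).$$

Given $\mathcal G$, the scaled integral is a compensated Poisson integral with covariance $V$. Its Lyapunov term is $N^{-1/2}\iint|z|^3e^{3Q^*}a^{(3)}=o_P(1)$. After standardization, its conditional characteristic function therefore converges in probability to the standard normal one on $G$. Apply (6) and let $B\to\infty$. □

**Proof of Proposition 1.** We construct a law $\mathbb P'$ that is close to both $\mathbb P_{m_0}$ and $\mathbb P_{m_1}$.

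*(i) A change of pricing function as a change of futures price.* Define $A(t,x)$ by $\Pi_{m_0}(t,x,e^{A})=m_1(t,x)$. The derivative of the left side in $A$ is bounded away from zero for $(t,x)\in U$ and $|A|\le1$. For small $\|\psi\|_\infty$, the implicit function theorem gives

$$|A|\le\min(1,C|\psi|),\qquad|\partial_xA|\le C(|\psi|+|\partial_x\psi|).\tag{11}$$

In this proof $i$ and $k$ index observations of all three types. For an option quote put $A_i(y)=A(t_i,K_ie^{-y})$ and $\pi_i(y)=\Pi_{m_0}(t_i,K_i,e^y)$. For a futures observation put $A_i=0$ and $\pi_i(y)=e^y$. By homogeneity, the efficient price of observation $i$ is $\pi_i(X_{t_i})$ under $m_0$ and $\pi_i(X_{t_i}+A_i(X_{t_i}))$ under $m_1$. Also $0\le\pi_i'(y)\le e^y$. The variable $F^*=e\sup_{t\le1}F_t$ has finite moments of all orders.

*(ii) Revealing the scale of each error.* A standard exponential variable is the product of independent Beta(1,2) and Gamma(3) variables. Represent every error in this way, and call the Beta factor its scale. Let $S_i$ be the smaller of the two scales of quote $i$. Its density is at most 4. Put $S_i=0$ for an exact price. Let $\mathcal D$ be generated by all times, types, strikes and scales; it is independent of $X$.

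The Gamma(3) location family has an absolutely continuous root density and Fisher information one. Given $\mathcal D$ and $X$, shifting the efficient price of quote $i$ by $d$ therefore changes its law by at most

$$\min(1,d^2/S_i^2)\tag{12}$$

in squared Hellinger distance, normalized to lie in $[0,1]$.

*(iii) The tents.* Define

$$w_i=\min\Big\{\delta^2,\ \min_{k\ne i}\max\big(|t_k-t_i|,S_k^2\big)\Big\},\qquad I_i=(t_i-w_i/2,\ t_i+w_i/2).$$

Call an option quote *isolated* if $S_i^2<w_i$. From the definition,

$$k\ne i,\ t_k\in I_i\quad\Longrightarrow\quad S_k^2\ge w_i.\tag{13}$$

In particular, the interval of an option quote contains no exact price.

The intervals of distinct isolated quotes $i$ and $k$ are disjoint. Indeed, suppose that $S_k\le S_i$. Then $S_k^2\le S_i^2<w_i$ forces $w_i\le|t_k-t_i|$. Thus $S_i^2<|t_k-t_i|$, which gives $w_k\le|t_k-t_i|$ as well.

Set

$$H_t=\sum_{i\text{ isolated}}\alpha_i\Big(1-\frac{2|t-t_i|}{w_i}\Big)^+,\qquad\alpha_i=A_i(X_{t_i-w_i/2}),$$

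with $\alpha_i=0$ if $t_i$ is outside the time range of $U$. For small $\delta$ the nonzero tents lie in $(0,1)$. Given $\mathcal D$, the process $H$ is adapted to $X$, has a bounded derivative, and satisfies $|H|\le1$. Let $\mathbb P'$ be the law of the data generated by $m_0$ and the path $X+H$.

*(iv) The two comparisons.* Condition on $\mathcal D$. By Girsanov's theorem, $X+H$ has the original law of $X$ under the measure with density

$$\exp\Big(-\sigma^{-1}\int\dot H\,d\mathsf W-\tfrac12\sigma^{-2}\int\dot H^2dt\Big).$$

The relative entropy of the original measure with respect to this one is $\frac12\sigma^{-2}E[\int\dot H^2dt\mid\mathcal D]$. Each tent contributes $4\alpha_i^2/w_i$ to the integral. Data processing and Pinsker's inequality give

$$\mathrm{TV}(\mathbb P',\mathbb P_{m_0})^2\le C\,E\,T_1,\qquad T_1=\sum_{i\text{ isolated}}\alpha_i^2/w_i.$$

Next condition on $\mathcal D$ and $X$. The observations are then independent under both $\mathbb P'$ and $\mathbb P_{m_1}$, and their efficient prices differ by at most $F^*|A_k(X_{t_k})-H_{t_k}|$. The exact prices coincide by (13). At an isolated quote, $H_{t_i}=\alpha_i$. Hence (12), subadditivity of the squared Hellinger distance and Jensen's inequality give

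$$\mathrm{TV}(\mathbb P',\mathbb P_{m_1})^2\le C\,E(T_2+T_3+T_4),$$

where

$$\begin{aligned}
T_2&=F^{*2}\sum_{i\text{ option, not isolated}}A_i(X_{t_i})^2/S_i^2,\\
T_3&=F^{*2}\sum_{i\text{ isolated}}\alpha_i^2\sum_{k\ne i:\ t_k\in I_i}S_k^{-2},\\
T_4&=\sum_{i\text{ isolated}}\min\big\{1,\ F^{*2}(A_i(X_{t_i})-\alpha_i)^2/S_i^2\big\}.
\end{aligned}$$

*(v) Expectations.* We use the Mecke equation (Last and Penrose, 2017, Chapter 4). For a Poisson process $\Xi$ with intensity measure $\lambda$ and a measurable $g\ge0$, it states that

$$E\sum_{z\in\Xi}g(z,\Xi\setminus\{z\})=\int Eg(z,\Xi)\,\lambda(dz).$$

Insert an option quote with time $t$, strike $K$ and smaller scale $S$. Its width $w=w(t)$ depends only on $t$ and the other points, and is independent of $X$. Counting the points that could make it small gives, for $y\le\delta^2$,

$$\mathbb P(w<y)\le2y\{4(n+n_q)\sqrt y+n_e\}\le Cy/\delta^2.$$

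Therefore $Ew^{-1/2}\le C/\delta$.

For any $y$ in the range of $X$, (11) gives

$$\int A(t,Ke^{-y})^2e^{-K}dK\le CF^*\int\psi(t,x)^2dx.\tag{14}$$

Integrating $w^{-1}1\{S^2<w\}+S^{-2}1\{S^2\ge w\}$ against the density of $S$ gives at most $8w^{-1/2}$. Since $F^*$ is independent of $w$,

$$E(T_1+T_2)\le C\frac n\delta\iint\psi^2.$$

In $T_3$, integrating over $S$ produces a factor of at most $4\sqrt w$. Put $\bar S_k=\min(S_k,\delta)$. By (13), each $k$ in the inner sum is a quote with $\sqrt w\le\bar S_k$. Thus

$$\begin{aligned}
E\Big[\sqrt w\sum_{|t_k-t|<w/2}S_k^{-2}\Big]&\le E\sum_{k\text{ quote}}\bar S_kS_k^{-2}\,1\{|t_k-t|<\bar S_k^2/2\}\\
&\le4(n+n_q)\int_0^\infty\frac{\min(y,\delta)^3}{y^2}\,dy=6(n+n_q)\delta^2\le\frac C\delta.
\end{aligned}$$

Together with (14), this gives $ET_3\le Cn\delta^{-1}\iint\psi^2$.

In $T_4$, drop the isolation requirement and use $\int_0^\infty\min(1,d^2/y^2)\,dy=2|d|$. For $y,y'$ in the range of $X$,

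$$\int|A(t,Ke^{-y})-A(t,Ke^{-y'})|\,e^{-K}dK\le CF^*|y-y'|\int|\partial_x\psi(t,x)|\,dx.$$

Here we used (11) and $\int|\psi|\,dx\le C\int|\partial_x\psi|\,dx$, which holds by compact support. Cauchy–Schwarz gives $E[F^{*2}|X_t-X_{t-w/2}|]\le C\delta$. Hence $ET_4\le Cn\delta\iint|\partial_x\psi|$. The triangle inequality now yields (5). □

**Proof of Theorem 2.** Take $\Psi\in C_c^\infty((-1,1)^2)$ with $\partial_v^2\Psi(0,0)=1$. For $h\to0$ put

$$\psi(t,x)=\kappa h^s\,\Psi\Big(\frac{t-t_0}h,\frac{x-x_0}h\Big),\qquad m_1=m_0+\psi.$$

The perturbation $\partial_x^2\psi$ of the SPD has zero mass and zero first moment. It tends to zero uniformly, while the lognormal density is bounded away from zero on $U$. So $m_1\in\mathcal M(s,L)$ for small fixed $\kappa$ and large $n$. The two targets differ by $\kappa h^{s-2}$. If $\mathrm{TV}\le1/2$, every estimator errs by at least half this amount with probability at least $1/4$ under one of the hypotheses.

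We begin with (iii), in which $X$ is observed. Shifting an exponential variable by $d$ changes its law by at most $|d|$ in total variation. Summing over the option quotes gives

$$\mathrm{TV}\le Cn\iint|\psi|\le C\kappa nh^{s+2}.$$

Take $h=n^{-1/(s+2)}$ and $\kappa$ small. Midpoints have Laplace errors, which have finite Fisher information. In that case the Hellinger bound gives $\mathrm{TV}^2\le Cn\iint\psi^2\le C\kappa^2nh^{2s+2}$, and we take $h=n^{-1/(2s+2)}$.

For (i), if $\delta_n=n^{-s/(s+2)}$ then $h_n=n^{-1/(s+2)}$, and the first bound above applies. Otherwise $\delta_n=\min(n_q^{-1/3},n_e^{-1/2})$, so Proposition 1 applies with $\delta=\delta_n$. Taking $h=h_n$ gives

$$\mathrm{TV}^2\le C\big(\kappa^2nh_n^{2s+2}/\delta_n+\kappa n\delta_nh_n^{s+1}\big)=C\big(\kappa^2+\kappa\sqrt{n\delta_n^3}\big).$$

Since $n\delta_n^3$ is bounded, this is at most $1/4$ for small $\kappa$.

For (ii), good bids arrive at rate $n_q(1-e^{-\delta_n})+n_e\ge c\delta_n^{-2}$, which is (C3). The inequality $\delta_n\ge n^{-s/(s+2)}$ gives $h_n^s\le\delta_n$ and $n\delta_nh_n^2=\delta_n^2/h_n^{2s}\ge1$. The bound $n\delta_n^3\le C$ gives $\delta_n\le Ch_n^{(s+1)/2}$. Hence (C4) holds, and $\delta_n=O(h_n^{s-2})$ when $s\le5$. Finally $\sqrt{\delta_n/(nh_n^6)}=h_n^{s-2}$, so all three terms in (4) are $O(\rho_n)$. □
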